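# Fast and Slow Local Minima of Nonconvex Penalised Regression under High Dimensions: a Short Proof

Claude

*Autonomous unpublished manuscript*

This note has two parts.

Part 1 states the main theorem of Xu and Lee (2025), in its general form as Theorem S.1 of their supplement, and relates it to earlier work. The last assertion of that theorem is obtained here without its extra hypothesis $\lim B_U/(\alpha\kappa)>1$.

Part 2 gives the proofs, which use none of their lemmas. After standard tail bounds, the theorem follows from two inequalities and one minimisation over a ball.

The note is based on the supplement alone. Conditions formulated only in their main text have been reconstructed from their use in the supplement, as explained in Remark 1.

## 1 Part 1

### 1.1 Setting and tail conditions

Write $x\prec y$ for $x=o(y)$, $x\preceq y$ for $x=O(y)$, and $x\asymp y$ for $x\preceq y\preceq x$. The abbreviation w.h.p. means with probability tending to one. The letters $c,K$ denote positive constants that may change between occurrences, and $\sigma(\cdot)$ is the smallest eigenvalue.

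We observe $n$ independent copies of $(X,Y)$, where $Y=X^\top\beta_0+\epsilon$ and $X\in\mathbb R^p$. The error $\epsilon$ is independent of $X$ and has a fixed nondegenerate law with mean zero. All other quantities may depend on $n$. One of the following holds, uniformly in $j$ and $n$.

- $(\mathcal T_1)$ $\epsilon$ and $X^{(j)}$ have sub-Gaussian tails, and $\log p\prec\lambda^2/n$.
- $(\mathcal T_2)$ $\mathbb E\epsilon^2<\infty$, $\mathbb E|X^{(j)}|^4\preceq1$, and $p\prec\lambda^2/n$.
- $(\mathcal T_3)$ For some $\gamma\in(1,2)$, $\mathbb P(|\epsilon|>t)\asymp t^{-\gamma}$ and $\mathbb P(|X^{(j)}|>t)\preceq t^{-2\gamma}$ as $t\to\infty$, and $p\prec\lambda^\gamma/n$.

Let $T=n$ in the first two cases and $T=n^{2/\gamma}$ in the third. Put
$$
W=T^{-1/2}\sum_{i=1}^n\epsilon_iX_i,\qquad \hat C=n^{-1}\sum_{i=1}^nX_iX_i^\top,\qquad \mathcal C=\mathbb E\hat C .
$$
The objective function is
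$$
\sum_{i=1}^n(Y_i-X_i^\top\beta)^2+\lambda\kappa\sum_{j=1}^pq(|\beta_j|/\kappa),\qquad q(0)=0,\quad q'(t)=1\wedge\frac{(\alpha-t)_+}{\alpha-1}.\tag{1.1}
$$
We abbreviate the noise level, the penalty level, the outer knot of the penalty and its concavity by
$$
\delta=\frac{\sqrt T}{n},\qquad \ell=\frac{\lambda}{2n},\qquad a=\alpha\kappa,\qquad \mu=\frac{\lambda}{2n(\alpha-1)\kappa}.
$$
The LASSO is included as the case $a=\infty$, $\mu=0$.

The set $\mathcal A_0$ of strong signals is characterised by
$$
B_U:=\min_{j\in\mathcal A_0}|\beta_0^{(j)}|\succeq\lambda/n\succ\max_{j\notin\mathcal A_0}|\beta_0^{(j)}|.
$$
The other signals are called weak. Define
$$
B_0=\|\beta_0^{\mathcal A_0^c}\|_1,\qquad \psi=B_0\vee(\lambda/n)(1-B_U/a)_+,\qquad e(\beta)=\|\beta-\beta_0\|_1 .
$$

A *local minimum* is an estimator $\hat\beta$ that w.h.p. minimises (1.1) locally. It is *sparse* if $|\operatorname{supp}(\hat\beta)|=O_p(1)$, and *consistent* if $e(\hat\beta)=o_p(1)$. It has *rate* $r_0$ if $r_0e(\hat\beta)$ and its reciprocal are both $O_p(1)$. This is the $r_0$ of Xu and Lee, whose proofs identify $r_0^{-1}$ with the sum $B_S$ of the componentwise error orders.

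We assume the following.

- **(B1)** $\sqrt T\prec\lambda\prec n$, $\liminf\alpha>1$ and $\mu\preceq1$.
- **(B2)** For each fixed $m$, $\min_{|S|\le m}\sigma(\mathcal C_{SS})\succeq1$.
- **(B3)** If $\psi\prec\lambda/n$, there is $c_0>0$ such that, for each large $n$, either $B_U\ge(1+c_0)a$ or $\sigma(\mathcal C_{\mathcal A_0\mathcal A_0})\ge\mu+c_0$.

**Remark 1.** The tail conditions are those used in Section S.2.1 of Xu and Lee (2025). Condition (B1) follows from their (A2) and the bound $\alpha/(\alpha-1)\preceq1$ used in their Section S.2.3. Condition (B2) is the case $D=0$ of the bounded invertibility of $\mathcal C_{SS}-\mu D$, for diagonal 0–1 matrices $D$, which they draw from their (A1).

Their (A1) also keeps population solutions at a fixed relative distance from the knot $a$; see the third term of their (S2.5). If $\psi\prec\lambda/n$, then $B_U\ge\{1-o(1)\}a$, and the population solution on $\mathcal A_0$ lies within $O(\psi)=o(a)$ of $\beta_0^{\mathcal A_0}$. This margin therefore gives the first alternative in (B3). The second alternative also admits signals at the knot.

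Condition (B3) is automatic if $a\vee B_U\succ\lambda/n$, since $\mu\to0$ along those $n$ for which $B_U<2a$.

### 1.2 Theory of sparse local minima

All the probability theory needed is in one lemma, which does not involve the minima of (1.1).

**Lemma 1.** *Assume (B1), (B2) and one of $(\mathcal T_1)$–$(\mathcal T_3)$.*

*(i) $\xi:=\delta\|W\|_\infty=o_p(\ell)$, and w.h.p. $\max_{j,k}|\hat C_{jk}|\le M$ for a constant $M$.*

*(ii) For fixed $m$, $\sigma(\hat C_{SS})\ge\sigma(\mathcal C_{SS})-o_p(1)$ uniformly over $|S|\le m$.*

*(iii) For non-random indices $j=j_n$ and numbers $x_n$, both $W_j$ and $|W_j-x_n|^{-1}$ are $O_p(1)$.*

For $j\in\mathcal A_0$ let $d_j=\mu(a-|\beta_0^{(j)}|)_+\operatorname{sgn}(\beta_0^{(j)})$, and put
$$
z=\delta W^{\mathcal A_0}+\hat C_{\mathcal A_0\mathcal A_0^c}\beta_0^{\mathcal A_0^c}-d,\qquad 
\Lambda=\operatorname{diag}\big(\mathbf 1\{|\beta_0^{(j)}|<a\}:j\in\mathcal A_0\big).
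$$

**Theorem 1.** *Assume $|\mathcal A_0|\asymp1$, (B1)–(B3) and one of $(\mathcal T_1)$–$(\mathcal T_3)$.*

*(i) There is a consistent sparse local minimum with rate $r_0\succ n/\lambda$ if and only if $\psi\prec\lambda/n$.*

*(ii) Let $\psi\prec\lambda/n$. Any two such minima agree w.h.p. Each such $\hat\beta$ has $r_0\asymp(n/\sqrt T)\wedge\psi^{-1}$ and satisfies, w.h.p.,*
$$
\operatorname{supp}(\hat\beta)=\mathcal A_0,\qquad 
\hat\beta^{\mathcal A_0}=\beta_0^{\mathcal A_0}+\big(\hat C_{\mathcal A_0\mathcal A_0}-\mu\hat\Lambda\big)^{-1}z.\tag{1.2}
$$
*Here $\hat\Lambda$ is diagonal, and $\hat\Lambda_{jj}$ is the fraction of the interval between $|\beta_0^{(j)}|$ and $|\hat\beta_j|$ that lies below $a$, read as $\Lambda_{jj}$ if the interval is a point. If $\min_{j\in\mathcal A_0}\big||\beta_0^{(j)}|-a\big|\succ r_0^{-1}$, then $\hat\Lambda=\Lambda$ w.h.p.*

*(iii) Let $\psi\prec\lambda/n\prec B_U$ and fix $m$. There are constants $c,K>0$ such that, w.h.p., every local minimiser $\beta\ne\hat\beta$ with at most $m$ nonzero components satisfies*
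$$
\operatorname{supp}(\beta)\supsetneq\mathcal A_0,\qquad c\lambda/n\le e(\beta)\le K\lambda/n,
$$
*and the value of (1.1) at $\beta$ exceeds its value at $\hat\beta$ by at least $c\lambda^2/n$.*

**Remark 2.** The vector $d$ is $\phi^{\mathcal A_0}/r_0$ in the notation of Xu and Lee, so (1.2) with $\hat\Lambda=\Lambda$ is their formula (S1.1). Under the margin described in Remark 1, every strong signal is at distance at least $c_0a\succ r_0^{-1}$ from the knot, and their formula follows exactly. The matrix $\hat\Lambda$ is needed only to cover signals closer to the knot.

**Remark 3.** Since $m$ is arbitrary, part (iii) covers every sparse local minimum and contains the last two assertions of Theorem S.1. It holds for all competitors simultaneously, quantifies the gap in the objective, and does not require $\lim B_U/a>1$.

**Remark 4.** Fan and Li (2001) find a local minimum inside a small ball and remove null coordinates by the sign of a partial derivative. Step 2 of the proof borrows both ideas. Here the radius is a fixed fraction of the penalty level, much larger than the expected error. The same step then gives uniqueness and keeps all other local minima at a distance of order at least $\lambda/n$. A bias term analogous to $d$ appears in the weak oracle bound of Fan and Lv (2011).

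**Remark 5.** Zhang and Zhang (2012) and Wang, Kim and Li (2013, Theorem 5.2) control sparse local solutions through sparse eigenvalues, and (2.4) below is an elementary bound of that kind. Loh and Wainwright (2015, 2017) control all stationary points, but require the restricted curvature of the loss to dominate the concavity of the penalty. Part (iii) needs no such domination.

### 1.3 Examples

Three examples explain the formulation of Theorem 1; the proof does not use them. In each, $\epsilon\sim N(0,1)$ and the penalty is SCAD with $\kappa=\ell$ and $\alpha=3$, so that $\mu=1/2$. We take $n^{-1/2}\prec b\prec\ell\prec1$.

**Example 1.** *(The rate refers to the total error.)* Let $X\sim N(0,I_2)$ and $\beta_0=(1,b)^\top$. Then $e(\hat\beta)$ has order $\psi=b$, whereas (1.2) gives $\hat\beta_1-1=O_p(n^{-1/2})$. Thus $r_0^{-1}$ bounds the order of each componentwise error, but a selected component may converge faster.

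**Example 2.** *(A signal at the knot.)* Let $X\equiv1$ and $\beta_0=a$. With $\Lambda$ in place of $\hat\Lambda$, formula (1.2) returns the sample mean of $Y$. With probability tending to $1/2$ this lies in $(0,a)$, where the penalty has positive slope, so it is not a local minimiser.

**Example 3.** *(Condition (B3) cannot be dropped.)* Let $X$ be centred bivariate normal with unit variances and correlation $-0.6$, and let $\beta_0=(a-b,a-b)^\top$. Then (B1) and (B2) hold and $\psi\prec\lambda/n$.

A local minimum $\beta$ with $e(\beta)=o_p(\ell)$ would w.h.p. satisfy $\beta=\beta_0+\hat C^{-1}(\delta W-v)$, where the vector $v$ of penalty slopes is nonnegative. The entries of $\hat C^{-1}$ are w.h.p. positive, so $\kappa<\beta_j\le a-b+O_p(n^{-1/2})<a$ for both $j$. The Hessian of (1.1) there is $2n(\hat C-I/2)$, which w.h.p. has a negative eigenvalue. Hence no such local minimum exists.

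### 1.4 Concluding remarks

The original proof, the only earlier one known to us, matches sample and population solutions by Miranda's theorem. It then shows that selected sets are asymptotically free of noise, and solves for $p$ coupled rates through a four-case analysis of each coordinate. None of these stages is needed below. We also use no central or stable limit theorem, no uniform convergence of the off-diagonal entries of $\hat C$, and no bound on $\|\beta_0\|_1$.

## 2 Part 2

### 2.1 Proof of Lemma 1

We use three classical inequalities for a sum $\Sigma_n$ of $n$ independent copies of a variable $Z$.

- *Bernstein* (Vershynin, 2018, Theorem 2.8.1). If $Z$ is centred and sub-exponential, then $\mathbb P(|\Sigma_n|>x)\le2e^{-cx^2/n}$ for $0<x\le n$, where $c$ depends only on the tail bound.
- *Hoeffding* (1963). If $|Z|\le L$, then $\mathbb P(|\Sigma_n/n-\mathbb EZ|>\theta)\le2e^{-n\theta^2/(2L^2)}$.
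- *Kolmogorov–Rogozin* (Rogozin, 1961). Let $Q(Z,s)=\sup_x\mathbb P(x\le Z\le x+s)$. For $0<s\le t$ and an absolute constant $K$,
$$
Q(\Sigma_n,t)\le K(t/s)\big[n\{1-Q(Z,s)\}\big]^{-1/2}.
$$

(i) Let $Z$ be $\epsilon X^{(j)}$ or $(X^{(j)})^2-\mathcal C_{jj}$. For $0<x\le n$,
$$
\mathbb P(|\Sigma_n|>x)\le
\begin{cases}2e^{-cx^2/n}&\text{under }(\mathcal T_1),\\ Knx^{-2}&\text{under }(\mathcal T_2),\\ Knx^{-\gamma}&\text{under }(\mathcal T_3).\end{cases}\tag{2.1}
$$
The first two bounds are Bernstein's and Chebyshev's. Under $(\mathcal T_3)$ we have $\mathbb P(|Z|>t)\le Kt^{-\gamma}$. Split $Z$ at $|Z|=x$ and centre both parts. Chebyshev's and Markov's inequalities then bound the probability by
$$
4nx^{-2}\,\mathbb EZ^2\mathbf 1\{|Z|\le x\}+4nx^{-1}\,\mathbb E|Z|\mathbf 1\{|Z|>x\}\le Knx^{-\gamma}.
$$

Take $x=\theta\lambda$, for any fixed $\theta>0$, and sum (2.1) over $j$. This shows that $\xi$ and $\max_j|\hat C_{jj}-\mathcal C_{jj}|$ are $o_p(\ell)$. Part (i) follows, since $\max_j\mathcal C_{jj}\preceq1$ and $\hat C_{jk}^2\le\hat C_{jj}\hat C_{kk}$.

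(ii) Discarding observations can only reduce the smallest eigenvalue, so $\sigma(\hat C_{SS})\ge\sigma(H_S)$, where
$$
H_S=n^{-1}\sum_{i=1}^nX_i^S(X_i^S)^\top\mathbf 1\{\|X_i^S\|_2^2\le L\}.
$$
The covariates have uniformly bounded moments of some order above two. A large constant $L$ therefore makes $\mathbb EH_S$ as close to $\mathcal C_{SS}$ as we wish, uniformly over $|S|\le m$. These matrices have at most $m^2p^m$ entries in total, and $\log p\prec n$. Hoeffding's inequality thus gives $\max_S\|H_S-\mathbb EH_S\|=o_p(1)$.

(iii) Taking $x$ to be a large multiple of $\sqrt T$ in (2.1) gives $W_j=O_p(1)$.

By (B2) and the moment bound just used, $\mathbb P(|X^{(j)}|\ge c)\ge c$ for some $c>0$. Conditioning on $X^{(j)}$ gives
$$
1-Q(\epsilon X^{(j)},s)\ge c\{1-Q(\epsilon,s/c)\}.
$$
Apply the Kolmogorov–Rogozin inequality with $t=\theta\sqrt T$.

Under $(\mathcal T_1)$ or $(\mathcal T_2)$, choose a constant $s$ with $Q(\epsilon,s/c)<1$. This gives $\limsup_nQ(W_j,\theta)\le K\theta$.

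Under $(\mathcal T_3)$, an interval of length $y$ either lies in $[-2y,2y]$ or misses $[-y,y]$, so $1-Q(\epsilon,y)\succeq y^{-\gamma}$ as $y\to\infty$. Choosing $s=t$ gives $\limsup_nQ(W_j,\theta)\le K\theta^{\gamma/2}$.

In either case, let $\theta\downarrow0$. □

### 2.2 Proof of Theorem 1

Let $F$ be (1.1) divided by $2n$. The negative gradient of its quadratic part and the slope of its penalty are
$$
g(\beta)=\delta W-\hat C(\beta-\beta_0),\qquad w(t)=\ell\wedge\mu(a-t)_+,
$$
with $w\equiv\ell$ for the LASSO. The function $w$ is nonincreasing and $\mu$-Lipschitz, with $w(0)=\ell$. By (B1), $a\succeq\ell$ and $w(t)\asymp\ell(1-t/a)_+$ uniformly in $t\ge0$. Consequently
$$
\psi\asymp B_0\vee w(B_U),\qquad w(|\beta_0^{(j)}|)=\{1-o(1)\}\ell\quad\text{uniformly in }j\notin\mathcal A_0.\tag{2.2}
$$

Every local minimiser is *stationary*: $g_j(\beta)=\operatorname{sgn}(\beta_j)w(|\beta_j|)$ if $\beta_j\ne0$, and $|g_j(\beta)|\le\ell$ otherwise. All statements below hold w.h.p., on events supplied by Lemma 1 that do not depend on $\beta$.

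**Two inequalities.** Since $\|g(\beta)\|_\infty\le\xi+Me(\beta)$, we have for all $\beta$ and $j$
$$
w(|\beta_j|)-|g_j(\beta)|\ \ge\ w(|\beta_0^{(j)}|)-\xi-(M+\mu)e(\beta).\tag{2.3}
$$
Next let $\beta$ be stationary with at most $m$ nonzero components, and put $S=\operatorname{supp}(\beta)\cup\mathcal A_0$. By the definition of $g$,
$$
\hat C_{SS}(\beta-\beta_0)^S=\delta W^S-g(\beta)^S+\hat C_{SS^c}\beta_0^{S^c}.
$$
Here $\|\beta_0^{S^c}\|_1\le B_0$, and $\hat C_{SS}^{-1}$ is bounded by (B2) and Lemma 1(ii). Hence, for a constant $K_m$,
$$
e(\beta)\le K_m\Big\{\xi+B_0+\max_{j\in S}w(|\beta_j|)\Big\}.\tag{2.4}
$$

**Step 1: necessity.** Let $\beta$ be a local minimum with $e(\beta)=o_p(\ell)$. The left side of (2.3) vanishes on its support, so $w(|\beta_0^{(j)}|)=o_p(\ell)$ uniformly there. By (2.2) no weak index is selected, whence $B_0\le e(\beta)$. Every strong index is selected because $e(\beta)<B_U$, whence $w(B_U)=o_p(\ell)$. As $\psi$ is non-random, $\psi\prec\ell$.

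**Step 2: existence and uniqueness.** From now on let $\psi\prec\ell$. Then $B_U\ge\{1-o(1)\}a$, so $B_U-\kappa\succeq a\succeq\ell$. In particular, $d_j=\operatorname{sgn}(\beta_0^{(j)})w(|\beta_0^{(j)}|)$. Fix $\eta>0$ such that, for large $n$,
$$
(M+\mu)\eta\le1/2,\qquad \eta\ell<(B_U-\kappa)\wedge c_0a.
$$
Let $\beta^\circ$ be $\beta_0$ with its weak components set to zero, and define
$$
N=\{\beta:\|\beta-\beta^\circ\|_1\le\eta\ell\},\qquad N_0=\{\beta\in N:\beta^{\mathcal A_0^c}=0\}.
$$

On $N$ we have $e(\beta)\le B_0+\eta\ell$. For weak $j$, the right side of (2.3) is therefore at least $\ell/2-o_p(\ell)>0$, uniformly. So moving a nonzero weak component towards zero decreases $F$ at a positive rate, and it does not leave $N$. All stationary points in $N$, and all minimisers of $F$ over $N$, thus lie in $N_0$.

On $N_0$ the strong components keep their signs and exceed $\kappa$ in modulus, so $F$ is differentiable in $\beta^{\mathcal A_0}$. Its gradient at $\beta^\circ$ is $-z$. It is also strongly convex on $N_0$, with modulus bounded away from zero, by (B2), (B3) and Lemma 1(ii):

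- under the first alternative of (B3), the penalty is constant on $N_0$;
- under the second, the penalty has concavity at most $\mu$, while $\sigma(\hat C_{\mathcal A_0\mathcal A_0})\ge\mu+c_0/2$.

Hence $F$ has a unique minimiser $\hat\beta$ over the compact set $N$, and *no other point of $N$ is stationary*. Strong convexity also gives
$$
0\ge F(\hat\beta)-F(\beta^\circ)\ge c\|\hat\beta-\beta^\circ\|_2^2-\|z\|_2\|\hat\beta-\beta^\circ\|_2.
$$
By Lemma 1 and (2.2), $\|z\|_2=O_p(\delta\vee\psi)$. Since $|\mathcal A_0|\preceq1$, it follows that
$$
e(\hat\beta)=B_0+\|\hat\beta-\beta^\circ\|_1=O_p(\delta\vee\psi)=o_p(\ell).\tag{2.5}
$$
So $\hat\beta$ is interior to $N$, and is a consistent local minimum with support $\mathcal A_0$. Any local minimum with error $o_p(\ell)$ lies in $N$ w.h.p., and then equals $\hat\beta$.

**Step 3: formula and exact rate.** For $t>\kappa$ we have $w(t)=\mu(a-t)_+$. Stationarity at $j\in\mathcal A_0$ therefore reads
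$$
\delta W_j-\{\hat C(\hat\beta-\beta_0)\}_j=d_j-\mu\hat\Lambda_{jj}(\hat\beta_j-\beta_0^{(j)}),\tag{2.6}
$$
that is, $(\hat C_{\mathcal A_0\mathcal A_0}-\mu\hat\Lambda)(\hat\beta-\beta_0)^{\mathcal A_0}=z$. The matrix is positive definite, since $\hat\Lambda=0$ under the first alternative of (B3) and $0\le\hat\Lambda_{jj}\le1$ under the second. This proves (1.2). If all strong signals are at distance $\succ\delta\vee\psi$ from the knot, then by (2.5) no component crosses it, and $\hat\Lambda=\Lambda$.

Choose $j\in\mathcal A_0$ with $|\beta_0^{(j)}|=B_U$. By (2.6),
$$
|\delta W_j-d_j|\le(M+\mu)e(\hat\beta).
$$
Lemma 1(iii), with $x_n=d_j/\delta$, gives $\delta=O_p\{e(\hat\beta)\}$. The same inequality then gives $w(B_U)=|d_j|=O_p\{e(\hat\beta)\}$. Also $B_0\le e(\hat\beta)$. With (2.2) and (2.5), these bounds show that $e(\hat\beta)$ has exact order $\delta\vee\psi$. Parts (i) and (ii) are proved.

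**Step 4: the other sparse minima.** Suppose also that $B_U\succ\ell$. Let $\beta\ne\hat\beta$ be stationary with at most $m$ nonzero components. Step 2 gives $\beta\notin N$, and (2.4) applies with $w\le\ell$. Therefore
$$
\eta\ell-B_0\le e(\beta)\le K\ell.\tag{2.7}
$$
All strong components of $\beta$ and $\hat\beta$ thus have modulus at least $B_U-K\ell>0$, so $\operatorname{supp}(\beta)\supseteq\mathcal A_0$. Since $B_U-K\ell=\{1-o(1)\}B_U\ge\{1-o(1)\}a$, the penalty slope above this level is at most
$$
\omega:=w(B_U-K\ell)\prec\ell.
$$
If the support of $\beta$ were $\mathcal A_0$, then (2.4) would give $e(\beta)\le K_m(\xi+B_0+\omega)=o_p(\ell)$, contradicting (2.7). Hence $\operatorname{supp}(\beta)\supsetneq\mathcal A_0$.

Finally, let $h=\beta-\hat\beta$. It has at most $m$ nonzero components, so $h^\top\hat Ch\ge c\|h\|_1^2$. By (2.5) and $\beta\notin N$, we have $\|h\|_1\ge\eta\ell/2$. On passing from $\hat\beta$ to $\beta$, the penalty cannot fall on weak components, and it falls by at most $\omega\|h\|_1$ on strong ones. Since $\|g(\hat\beta)\|_\infty\le\xi+Me(\hat\beta)=o_p(\ell)$,
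$$
F(\beta)-F(\hat\beta)\ \ge\ \tfrac12h^\top\hat Ch-\{\|g(\hat\beta)\|_\infty+\omega\}\|h\|_1\ \ge\ c\ell^2 .
$$
None of the constants or $o_p$ terms depends on $\beta$. Multiplying by $2n$ proves (iii). □
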